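# Global Convergence and Optimal Evaluation Complexity of a Safeguarded Levenberg–Marquardt Algorithm for Bounded Mixed Complementarity Problems in Fixed Dimension under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Gao gave a local convergence rate for a nonsmooth Levenberg–Marquardt (LM) algorithm for the mixed complementarity problem under a local error bound. We remove the need for a good initial point and determine what this costs. Consider a problem on a bounded box in $\mathbb R^n$, $n\ge2$, with longest side $D$ and an $L$-Lipschitz Jacobian. The problem may be nonmonotone, and its solutions may be degenerate and nonisolated. If the error bound holds near one solution, a safeguarded LM algorithm with restarts either stops at a solution or converges Q-quadratically, from any initial point. If the error bound holds on the whole box with constant $\kappa$, and $\kappa LD\ge1$, the algorithm reaches residual $\varepsilon$ after

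$$O\big((\kappa LD)^{n(n-1)/(2n-1)}+\log\log(D/\varepsilon)\big)$$

evaluations of the function and its Jacobian, without knowing $\kappa$ or $L$. On cubes, for $\kappa\ge2$ and all sufficiently small $\varepsilon$, we prove a matching lower bound for all deterministic and randomized algorithms. The constants depend on $n$. Hölder continuous Jacobians are treated as well.

## 1. Introduction

*1.1. Background and Motivation.* Let $X=\prod_{i=1}^n[l_i,u_i]$ with $-\infty<l_i<u_i<\infty$, and let $F$ be continuously differentiable. The mixed complementarity problem (MCP) asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. Its solution set $S$ is nonempty by Brouwer's theorem. If $\Pi$ denotes the projection onto $X$, then $S$ is the zero set of

$$H(x)=x-\Pi(x-F(x)),\qquad H_i(x)=\operatorname{mid}\big(x_i-u_i,\;F_i(x),\;x_i-l_i\big).\tag{1}$$

Song and Gao [1] apply an LM iteration to (1), with the parameter

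$$\lambda_k=\frac{\mu_k\|H_k\|^\delta}{1+\|H_k\|^\delta},\tag{2}$$

which extends a choice of Amini and Rostami [2]. Their Theorem 2 asserts convergence under a local error bound, with a guaranteed order of at most $\min\{1+p,1+\delta/2\}$. It assumes that the initial point is sufficiently close to $S$. The exponent $p$ comes from the two-point estimate

$$\|H(y)-H(x)-V(y-x)\|\le L\|y-x\|^{1+p},\qquad V\in\partial_BH(x),\tag{3}$$

used in the proof. This estimate is a further restriction. It fails for $H(x)=\min\{x,2x\}$ when $y=-x$ tends to zero.

A local theorem leaves open how much work must be done before the fast convergence begins. We answer this question for $n\ge2$ and a $p$-Hölder continuous Jacobian, with $0<\delta<2p$ and without using (3).

(i) Under a local error bound at one solution, a safeguarded LM algorithm with parameter (2) either stops at a solution or converges with Q-order $1+\min\{p,\delta\}$, from every initial point. Eventually it solves one linear system per iteration (Theorem 1).

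(ii) Suppose that the error bound holds on $X$ with constant $\kappa$. Let $L$ be the Hölder constant, $D$ the longest side of $X$, and $Q=\max\{1,\kappa LD^p\}$. In fixed dimension, the algorithm reaches residual $\varepsilon$ after

$$O\Big(Q^{\frac{n(n-1)}{(1+p)n-1}}+\log\log(D/\varepsilon)\Big)$$

evaluations (Theorem 2).

(iii) On cubes, for $\kappa\ge2$, $\kappa LD^p\ge1$ and small $\varepsilon$, every algorithm needs this many evaluations in the worst case, up to a factor depending on $n$ (Theorem 3).

*1.2. Related Work and Challenge.* For smooth equations, the LM method is locally quadratically convergent under an error bound [3, 4]. For complementarity systems, Fischer, Herrich, Izmailov and Solodov [5] obtain fast local convergence from a piecewise error bound, which is imposed on each branch of the solution set. Lee and Wright [6] allow Hölderian error bounds for generalized equations. They need a positive semidefinite Jacobian at the limit, and their global theory concerns convex optimization.

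Nonmonotone problems can be solved globally by homotopy methods [7] and simplicial methods. The latter can converge quadratically to a nonsingular zero [8]. For Lipschitz maps without an error bound, Hirsch, Papadimitriou and Vavasis [9] proved an exponential lower bound for approximate fixed points. Chen and Deng [10] determined the exact order $\varepsilon^{-(n-1)}$, and Chen and Teng [11] extended the lower bound to randomized algorithms. These are the closest complexity results. We know of no earlier determination of the global complexity under an error bound.

The difficulty is that two kinds of information are available, and they need not point to the same solution. Take $p=1$ and a grid with $N$ cells per side. The topological degree gives a point with residual $L(D/N)^2$ after about $N^{n-1}$ evaluations. The error bound then places a solution within about $Q/N$ cells of that point. The degree of this neighborhood may be zero, so we search it exhaustively, at a cost of about $(Q/N)^n$. Equating the two costs gives the exponent $n(n-1)/(2n-1)$. This combination and the proof that it is optimal are the main contributions of the paper.

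The individual tools are known. Bisection by degree is due to Stenger and Kearfott [12, 13], and its count of evaluations follows [10]. Our local step combines active set identification [14] with an overdetermined system as in [15], and we analyze it by singular values as in [4]. The safeguard applies a rule like Hanke's [16], the shortest step with a prescribed reduction of the model, to Josephy's linearization [17]. Restarting from a dense sequence is the usual multistart device. Hiding small perturbations from an algorithm is a standard method for lower bounds [18].

Section 2 collects notation and quoted results. Section 3 presents the algorithm and proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

Throughout, $n\ge2$. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm, and distances refer to this norm. The Euclidean norm is $\|\cdot\|_2$. Put

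$$D=\max_i(u_i-l_i),\qquad r(x)=\|H(x)\|.$$

Then $r\le D$ on $X$, and $\Pi$ is nonexpansive. An *evaluation* at $x\in X$ returns $F(x)$ and $F'(x)$.

We use the smoothness condition

$$\|F'(x)-F'(y)\|\le L\|x-y\|^p\qquad(x,y\in X),\tag{4}$$

where $L>0$ and $0<p\le1$. One evaluation at $x$ determines the piecewise affine model

$$H_x(y)=y-\Pi\big(y-F(x)-F'(x)(y-x)\big).$$

Condition (4) gives

$$\|H(y)-H_x(y)\|\le L\|y-x\|^{1+p}\qquad(x,y\in X).\tag{5}$$

The *error bound* is the inequality

$$\operatorname{dist}(x,S)\le\kappa\, r(x).\tag{6}$$

If an error bound holds near each solution, then by compactness (6) holds on all of $X$ for some $\kappa$.

Let $B$ be a box and let $\Phi:B\to\mathbb R^n$ be continuous with no zero on $\partial B$. We use the following properties of the Brouwer degree [19].

(i) The degree depends only on $\Phi|_{\partial B}$. It is invariant under homotopies without zeros on $\partial B$.

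(ii) If the degree is nonzero, then $\Phi$ has a zero in $B$. The degree of $x\mapsto x-c$ is one for $c\in\operatorname{int}B$.

(iii) If a cut containing no zero divides $B$ into two boxes, the degree on $B$ is the sum of the two degrees.

Finally, let $\Gamma_M=\{1,\dots,M\}^n$. A *discrete Brouwer function* is a map $f$ on $\Gamma_M$ whose values are zero or signed coordinate unit vectors, such that

$$a+f(a)\in\Gamma_M,\qquad \|f(a)-f(a')\|\le1\quad\text{whenever }\|a-a'\|\le1.$$

Every such function has a zero [10].

**Proposition 1** (Chen and Teng [11]). *For each $n\ge2$ there are $c_0>0$ and $M_0\ge2$ with the following property. Let $M\ge M_0$. A randomized algorithm that finds a zero of every discrete Brouwer function on $\Gamma_M$ with probability at least $1/2$ must query at least $c_0M^{n-1}$ values of $f$ in the worst case.*

A zero can be verified by one query. Thus this formulation follows from the bound on the expected number of queries by repeating the algorithm until it succeeds.

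## 3. The Algorithm and Its Global Convergence Rate

Fix $\delta\in(0,2)$ and $0<\underline\mu\le\overline\mu$, and put $q=\delta/2$. The whole computation stops as soon as a point with $r=0$ is evaluated. We first describe the local iteration, which we call a *run*.

**Algorithm 1: a run from $y_0\in X$.**

*Step 0.* Evaluate at $y_0$ and set $k=0$.

*Step 1.* Choose any $\mu_k\in[\underline\mu,\overline\mu]$ and set

$$r_k=r(y_k),\qquad t_k=\frac{r_k}{r_0},\qquad \eta_k=\frac{t_k^q}{8},\qquad \lambda_k=\frac{\mu_kr_k^\delta}{1+r_k^\delta}.$$

Among the $3n$ functions $x_i-l_i$, $x_i-u_i$, $F_i(x)$, select those whose absolute value at $y_k$ is at most $\sqrt{Dr_k}$. Let $G_k$ be the vector of the selected functions, and let $V_k=G_k'(y_k)$.

*Step 2.* Solve

$$(V_k^TV_k+\lambda_kI)d_k=-V_k^TG_k(y_k)\tag{7}$$

and put $y=\Pi(y_k+d_k)$. Go to Step 4 if

$$\|y-y_k\|\le\min\{2\sqrt n\,Dt_k,\sqrt{Dr_k}\}\quad\text{and}\quad r(y)\le2\eta_kr_k.$$

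*Step 3.* Let $y$ be a point nearest to $y_k$ in the set

$$\{x\in X:\|H_{y_k}(x)\|\le\eta_kr_k\}.\tag{8}$$

Go to Step 4 if this set is nonempty, $\|y-y_k\|\le Dt_k$, and $r(y)\le2\eta_kr_k$. Otherwise the run *fails* and ends.

*Step 4.* Set $y_{k+1}=y$, increase $k$ by one, and go to Step 1.

The outer algorithm supplies starting points. It moves past a run only when that run fails.

**Algorithm 2: the global method.**

*Step 0.* Choose $x_0\in X$ and a dense sequence $w_0,w_1,\dots$ in $X$. Perform a run from $x_0$. Set $j=0$.

*Step 1 (bisection).* Put $N=2^j$. Compute the point $z_j$ of Lemma 1 below and evaluate there.

*Step 2 (local search).* Put $c_0=z_j$ and

$$R_i=DN^{-1/n}2^{-i},\qquad m_i=N^{1-1/n}2^{-iq/2}.$$

For $i=0,1,\dots$, as long as $m_i>1$, do the following.

- Divide the box $\{x\in X:\|x-c_i\|\le R_i\}$ into $\lceil m_i\rceil^n$ congruent cells, with $\lceil m_i\rceil$ cells per side.
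- Evaluate at the center $b$ of each cell, and minimize $\|H_b(\cdot)\|$ over that cell.
- Let $c_{i+1}$ be a minimizer with the smallest value among all cells.

Then evaluate at the last point $c_i$ obtained.

*Step 3.* Evaluate at $w_j$. If $r(w_j)\le r(z_0)$, perform a run from $w_j$.

*Step 4.* Perform a run from a point of smallest residual among all points evaluated so far. Increase $j$ by one and go to Step 1.

*Remark 1.* The algorithms do not use $\kappa$, $L$ or $p$. Each model $H_x$ has at most $3^n$ affine pieces. Hence the problem over (8) and each cell problem reduce to at most $3^n$ linear programs. Our complexity bounds count evaluations and not arithmetic operations.

**Assumption 1.** The map $F$ satisfies (4) with $\delta/2<p\le1$.

We begin with the bisection.

**Lemma 1.** *Let (4) hold and let $N$ be a power of two. With at most $4n(2N)^{n-1}$ evaluations one can compute $z\in X$ with $r(z)\le L(D/N)^{1+p}$.*

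*Proof.* Divide every side of $X$ into $N$ equal parts. Let $\widetilde F$ be the piecewise affine interpolant of $F$ on the standard (Freudenthal) triangulation of this grid. If $x=\sum_a\theta_aa$ is a convex combination of the vertices of a simplex, then

$$\widetilde F(x)-F(x)=\sum_a\theta_a\big[F(a)-F(x)-F'(x)(a-x)\big].$$

Thus $\|\widetilde F-F\|\le L(D/N)^{1+p}$ on $X$. It suffices to find a zero of

$$\Phi(x)=x-\Pi(x-\widetilde F(x)).$$

On a face of a grid box, $\Phi$ is determined by the values of $F$ at the grid points of that face.

Evaluate at the grid points of $\partial X$. If $\Phi$ has a zero on $\partial X$, return it. Otherwise, let $c$ be the center of $X$. The homotopy $x-t\Pi(x-\widetilde F(x))-(1-t)c$ has no zero on $\partial X$, because for $t<1$ the subtracted convex combination is interior. So the degree of $\Phi$ on $X$ is one.

Suppose that we have a grid box of nonzero degree whose boundary grid points have been evaluated. Halve it along a grid hyperplane and evaluate at the grid points of the cut. If $\Phi$ has a zero on the cut, return it. Otherwise the known values determine the degrees of both halves, and we keep a half of nonzero degree. These are finite computations, since $\Phi$ is piecewise affine and its degree is the signed number of boundary points mapped to a generic ray.

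Cycle through the coordinate directions. After $n$ cuts, a box with $M$ cells per side has become a box with $M/2$ cells per side. In the end one cell remains. It contains a zero, and $\Phi$ is known on all of it. The number of evaluations is at most

$$2n(N+1)^{n-1}+n\sum_{M=2,4,\dots,N}(M+1)^{n-1}\le4n(2N)^{n-1}.\qquad\square$$

We turn to the runs. Every accepted step satisfies $t_{k+1}\le t_k^{1+q}/4$. Since $t_0=1$ and $q<1$,

$$r_{k+1}\le r_k/4,\qquad r_k\le D\,2^{-(1+q)^k}\quad(k\ge1).\tag{9}$$

**Lemma 2.** *Under Assumption 1, an infinite run converges to some $\hat x\in S$. It uses Step 3 of Algorithm 1 only finitely often, and*

$$\|y_{k+1}-\hat x\|=O\big(\|y_k-\hat x\|^{1+\nu}\big),\qquad \nu=\min\{p,\delta\}.$$

*Proof.* Every accepted step has length at most $2\sqrt nDt_k$. By (9), the iterates converge to a point $\hat x\in S$, and

$$e_k:=\|y_k-\hat x\|\le3\sqrt n\,Dt_k.\tag{10}$$

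Since $H$ is Lipschitz on $X$, we also have $r_k=O(e_k)$. Therefore $e_k$, $r_k$ and $t_k$ are of the same order, and $\lambda_k$ is of order $e_k^\delta$.

Each of the $3n$ functions in Step 1 that vanishes at $\hat x$ is $O(r_k)$ at $y_k$. Each of the others stays away from zero. So for large $k$, $G_k$ is the fixed vector $G$ of all the functions that vanish at $\hat x$. By (1) and continuity, each $H_i(x)$ equals a component of $G(x)$ when $x$ is near $\hat x$. Hence

$$r(x)\le\|G(x)\|\qquad\text{for }x\in X\text{ near }\hat x.\tag{11}$$

Write $G(y_k)=V_k(y_k-\hat x)+\zeta_k$, where $\zeta_k=O(e_k^{1+p})$. The singular value decomposition of $V_k$, applied to (7), gives

$$\|d_k\|_2\le\|y_k-\hat x\|_2+\frac{\|\zeta_k\|_2}{2\sqrt{\lambda_k}}\le(\sqrt n+o(1))e_k,\tag{12}$$

where we used $p>\delta/2$. Moreover,

$$G(y_k)+V_kd_k=\lambda_k(V_kV_k^T+\lambda_kI)^{-1}\big(V_k(y_k-\hat x)+\zeta_k\big).$$

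We have $V_k-G'(\hat x)=O(e_k^p)$. So each singular value $\sigma$ of $V_k$ is either $O(e_k^p)$ or bounded away from zero. In both cases $\lambda_k\sigma/(\sigma^2+\lambda_k)=O(e_k^\nu)$. Consequently,

$$G(y_k)+V_kd_k=O(e_k^{1+\nu}).\tag{13}$$

Let $y=\Pi(y_k+d_k)$. For large $k$, any bound violated by $y_k+d_k$ is active at $\hat x$, so it is an affine component of $G$. Thus (13) gives $y-(y_k+d_k)=O(e_k^{1+\nu})$. Also $\|y-y_k\|\le\|d_k\|=O(e_k)$. Expanding $G$ at $y_k$ and using (11) and (13), we obtain

$$r(y)=O(e_k^{1+\nu}).\tag{14}$$

Since $\nu>q$, the tests $r(y)\le2\eta_kr_k$ and $\|y-y_k\|\le\sqrt{Dr_k}$ hold for all large $k$. Suppose that the remaining test, $\|y-y_k\|\le2\sqrt nDt_k$, fails for infinitely many $k$. For these $k$, the point $y_{k+1}$ comes from Step 3. By (10) and $t_{k+1}=o(t_k)$,

$$e_k\le Dt_k+e_{k+1}=(1+o(1))Dt_k.$$

Then (12) yields $\|y-y_k\|\le(\sqrt n+o(1))Dt_k$, a contradiction.

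Hence the point of Step 2 is eventually always accepted. Now (10) and (14) give $e_{k+1}=O(r_{k+1})=O(e_k^{1+\nu})$. $\square$

**Lemma 3.** *Let Assumption 1 hold, and let $y_0\in X$ satisfy*

$$\kappa r_0\le D,\qquad 8\kappa L(\kappa r_0)^p\le1.\tag{15}$$

*Suppose that (6) holds at all points of $X$ within distance $2\sqrt{Dr_0}+2\kappa r_0$ of $y_0$. Then the run from $y_0$ does not fail.*

*Proof.* We show by induction that iteration $k$ accepts a step of length at most $\sqrt{Dr_k}+\kappa r_k$. If this holds for the earlier iterations, then by (9) the point $y_k$ lies in the region where (6) holds. A step accepted in Step 2 has the required length, so suppose that Step 3 is reached.

Let $\bar y\in S$ be nearest to $y_k$. By (5), (6) and (15),

$$\|H_{y_k}(\bar y)\|\le L(\kappa r_k)^{1+p}\le\tfrac18t_k^pr_k\le\eta_kr_k.$$

So $\bar y$ belongs to (8), and the point $y$ of Step 3 satisfies $\|y-y_k\|\le\kappa r_k\le Dt_k$. By (5) again,

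$$r(y)\le\eta_kr_k+L(\kappa r_k)^{1+p}\le2\eta_kr_k.$$

Thus $y$ is accepted. $\square$

**Theorem 1.** *Let Assumption 1 hold, and let (6) hold at all points of $X$ near one solution $x^*$. For every $x_0\in X$, Algorithm 2 either stops at a solution or enters an infinite run after finitely many evaluations. That run converges to a solution with Q-order at least $1+\min\{p,\delta\}$, and all but finitely many of its iterations solve only the linear system (7). If $x_0$ is sufficiently close to $x^*$, the first run does not fail.*

*Proof.* By Lemma 3 and the continuity of $r$, the point $x^*$ has a relatively open neighborhood $U\subset X$ from which no run fails. This proves the last assertion.

Suppose that the algorithm never stops and that every run fails. Then $r(z_0)>0$ and every level $j$ is reached. The set $\{x\in U:r(x)<r(z_0)\}$ is relatively open and contains $x^*$, so it contains some $w_j$. The run from this $w_j$ is performed and does not fail, a contradiction. Lemma 2 gives the remaining assertions. $\square$

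In particular, the convergence is Q-quadratic if $F'$ is Lipschitz and $1\le\delta<2$.

We next count evaluations. If (6) holds on all of $X$, put

$$Q=\max\{1,\kappa LD^p\},\qquad \varepsilon_*=\frac D\kappa(8Q)^{-1/p}.\tag{16}$$

Every point with residual at most $\varepsilon_*$ satisfies (15), so a run from it does not fail. If no error bound on $X$ is assumed, put $Q=\infty$ and $\varepsilon_*=0$.

**Lemma 4.** *Step 2 of Algorithm 2 uses at most $CN^{n-1}$ evaluations, where $C$ depends only on $n$ and $\delta$. If Assumption 1 holds and $N^{1+p-1/n}\ge8Q$, then the last point of this step has residual at most $\varepsilon_*$.*

*Proof.* The number of evaluations is at most

$$1+\sum_{i:\,m_i>1}(2m_i)^n\le1+\frac{2^nN^{n-1}}{1-2^{-nq/2}}.$$

Suppose that $N^{1+p-1/n}\ge8Q$. Since $(1+p)q/2\le p$, we have for every $i$

$$m_i^{1+p}\ge N^{1+p-1/n}\big(N^{-1/n}2^{-i}\big)^p\ge8Q(R_i/D)^p.\tag{17}$$

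We claim that $\kappa r(c_i)\le R_i$. For $i=0$, Lemma 1 gives $\kappa r(c_0)\le QDN^{-1-p}\le R_0$.

Assume the claim for an index $i$ with $m_i>1$. By (6), one of the cells contains a solution. Every point of a cell is within $R_i/m_i$ of its center. By (5), the smallest model value is therefore at most $L(R_i/m_i)^{1+p}$. Applying (5) in the cell of $c_{i+1}$, and then (17), we get

$$\kappa r(c_{i+1})\le2\kappa L(R_i/m_i)^{1+p}\le R_i/4\le R_{i+1}.$$

This proves the claim. At the last index $m_i\le1$, so (17) gives $R_i\le D(8Q)^{-1/p}=\kappa\varepsilon_*$. $\square$

For a target residual $\varepsilon>0$, define

$$E=\max\{1,LD^{1+p}/\varepsilon\},\qquad N_*=\min\Big\{E^{\frac1{1+p}},\;Q^{\frac n{(1+p)n-1}}\Big\}.\tag{18}$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le D$. For every $x_0\in X$, Algorithm 2 evaluates a point with $r\le\varepsilon$ within*

$$C\,N_*^{\,n-1}+C'\log_2\log_2(4D/\varepsilon)\tag{19}$$

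*evaluations. Here $C$ depends only on $n$ and $\delta$, and $C'$ only on $\delta$. In particular, if (6) holds on $X$, the first term is at most $CQ^{n(n-1)/((1+p)n-1)}$ for every $\varepsilon$.*

*Proof.* We count only the work done until a point with $r\le\varepsilon$ is evaluated. Let $J$ be the least integer $j\ge0$ such that

$$2^{j(1+p)}\ge E\qquad\text{or}\qquad 2^{j(1+p-1/n)}\ge8Q.$$

Since $1+p-1/n\ge1/2$, we have $2^J\le128N_*$.

No level beyond $J$ is needed. A run that does not fail reaches the target by (9). If the first inequality holds at level $J$, then $r(z_J)\le\varepsilon$ by Lemma 1. If the second holds, then the run in Step 4 of that level does not fail, by Lemmas 3 and 4.

By Lemmas 1 and 4, the evaluations outside the iterations of the runs number

$$O\Big(\sum_{j\le J}2^{j(n-1)}\Big)=O(N_*^{n-1}).$$

Each iteration of a run uses at most two new evaluations. We count these iterations in two groups.

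The first group consists of the iterations with $r_k>\max\{\varepsilon,\varepsilon_*\}$ in the runs of Steps 3 and 4 of Algorithm 2. There are at most $2(J+1)$ such runs, and each starts with residual at most $r(z_0)\le LD^{1+p}$. By the definition of $J$,

$$\frac{LD^{1+p}}{\max\{\varepsilon,\varepsilon_*\}}\le\min\{E,(8Q)^{1+1/p}\}\le4^{J(1+1/p)}.$$

By (9) and $1/p<2/\delta$, each run has at most $1+J(1+2/\delta)$ such iterations. The total is $O((J+1)^2)=O(N_*^{n-1})$.

The second group consists of the initial run and all iterations with $\varepsilon<r_k\le\varepsilon_*$. Once a point with residual at most $\varepsilon_*$ has been evaluated, the next run started in Step 4 does not fail. From that moment there are at most three runs: the one in progress, one from Step 3, and one from Step 4. So the second group involves at most four runs. By (9), each has at most $1+\log_{1+q}\log_2(2D/\varepsilon)$ iterations with $r_k>\varepsilon$. This gives the second term of (19). $\square$

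*Remark 2.* Let $p=1$. Reaching residual $\varepsilon_*$ by Lemma 1 alone gives the bound $O(Q^{n-1})$. The cell search alone, started on all of $X$, gives $O(Q^{n/2})$. The exponent in Theorem 2 is smaller than both. It equals $2/3$ for $n=2$ and $6/5$ for $n=3$.

## 4. Optimality of the Evaluation Bound

In this section $X=[0,D]^n$. Let $\mathcal F(p,L,\kappa)$ be the class of $C^\infty$ maps $F$ that satisfy (4) and (6) on $X$. The algorithms considered may be randomized and may know $p$, $L$, $\kappa$ and $\varepsilon$.

The plan is to smooth a discrete Brouwer function and insert additional zeros on a randomly shifted lattice. These zeros will be dense enough to give the error bound, but too sparse to be found cheaply.

Fix a nonnegative $\psi\in C^\infty(\mathbb R)$ with support in $[-1,1]$ and $\sum_{k\in\mathbb Z}\psi(t-k)=1$. For a *labelling* $\omega:\mathbb Z^n\to\{-1,0,1\}^n$, put

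$$g_\omega(\xi)=\sum_{a\in\mathbb Z^n}\omega(a)\prod_{i=1}^n\psi(\xi_i-a_i).$$

Call the $2^n$ points of $\lfloor\xi\rfloor+\{0,1\}^n$ the *nodes of* $\xi$. Their labels determine $g_\omega(\xi)$ and $g_\omega'(\xi)$, and $g_\omega(\xi)$ is a convex combination of these labels.

**Lemma 5.** *There are $v\in\mathbb R^n$ with $\|v\|\le1/(2n)$ and constants $C_1,C_2\ge1$, all depending only on $n$, with the following property. For every labelling $\omega$, every $p\in(0,1]$ and all $\xi,\xi'\in\mathbb R^n$,*

$$\min\{1,\operatorname{dist}(\xi,g_\omega^{-1}(v))\}\le C_1\|g_\omega(\xi)-v\|,\tag{20}$$

$$\|g_\omega'(\xi)-g_\omega'(\xi')\|\le C_2\|\xi-\xi'\|^p.\tag{21}$$

*Proof.* The first two derivatives of $g_\omega$ are bounded uniformly in $\omega$. So the left side of (21) is at most $C_2\min\{1,\|\xi-\xi'\|\}$, which gives (21).

By translation it suffices to prove (20) for $\xi\in[0,1]^n$. As $\omega$ varies, $g_\omega$ has only finitely many different restrictions to $(-1,2)^n$. By Sard's theorem they have a common regular value $v$ with $\|v\|\le1/(2n)$.

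Fix one restriction. Near a point where it equals $v$, its Jacobian is nonsingular, and (20) holds with some constant. Near any other point, $\|g_\omega-v\|$ is bounded away from zero, and (20) holds again. Compactness of $[0,1]^n$ and finiteness of the family give a single constant $C_1$. $\square$

**Theorem 3.** *Let $n\ge2$, $0<p\le1$, $L>0$, $\kappa\ge2$ and $0<\varepsilon\le D/8$. Suppose that an algorithm makes at most $T$ evaluations and, for every $F\in\mathcal F(p,L,\kappa)$, returns with probability at least $2/3$ a point $x\in X$ with $r(x)\le\varepsilon$. Then, with a constant $c>0$ depending only on $n$:*

*(i) $T+1\ge c\,N_*^{\,n-1}$.*

*(ii) If also $\kappa LD^p\ge1$ and $\varepsilon\le D/\kappa^2$, then*

$$T+1\ge c\big(N_*^{\,n-1}+\log_2\log_2(4D/\varepsilon)\big).$$

*Proof.* Replacing $F(x)$ by $F(Dx)/D$, we may assume that $D=1$. When we run the algorithm on answers that do not come from the class, we stop it after $T$ evaluations. If it gives no valid output, we let it return a fixed point of $X$.

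*Part (i): parameters.* Let $C_3=256nC_1C_2$. Since $T+1\ge1$, we may assume that $N_*\ge2M_0C_3^2$. Let $M$ be the largest power of two not exceeding $N_*/C_3^2$. Then $M\ge M_0$ and $M\ge N_*/(2C_3^2)$. By (18) and $1+p-1/n\ge1/2$,

$$L/\varepsilon\ge C_3M^{1+p},\qquad \kappa L\ge C_3M^{1+p-1/n}.\tag{22}$$

Let $K$ be the smallest power of two with $K\ge\max\{M^{1-1/n},8\varepsilon M\}$. Then $2\le K\le M$, and $K$ divides $M$. Put

$$h=\frac1{M+1+2K},\qquad \alpha=\frac{Lh^{1+p}}{C_2}.$$

Since $1/(4M)\le h\le1/M$, we have

$$2\varepsilon\le Kh\le2\max\{M^{-1/n},8\varepsilon\}.$$

By (22), $\alpha\ge16nC_1\varepsilon$ and $\kappa\alpha\ge16nC_1M^{-1/n}$. Together with $\kappa\ge2$, these inequalities give

$$\min\{\alpha/(2n),Kh\}>\varepsilon,\qquad \kappa\alpha\ge2C_1Kh.\tag{23}$$

*Labellings.* Let $f$ be a discrete Brouwer function on $\Gamma_M$. For $a\in\mathbb Z^n$, let $\bar a\in\Gamma_M$ be obtained by truncating each coordinate to $[1,M]$. Define

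$$\omega^0_i(a)=\begin{cases}1,&a_i<1,\\ f_i(\bar a),&1\le a_i\le M,\\ -1,&a_i>M.\end{cases}$$

This labelling vanishes only at the zeros of $f$. The two defining properties of $f$ imply that $\omega_i^0(a)\,\omega_i^0(a')\ge0$ whenever $\|a-a'\|\le1$.

Thus no cancellation occurs in any component of $g_{\omega^0}(\xi)$. If no node of $\xi$ is a zero of $f$, the absolute values of these components sum to at least one. In that case

$$\|g_{\omega^0}(\xi)-v\|\ge1/(2n).\tag{24}$$

For $b\in\{1,\dots,K-1\}^n$, obtain $\omega^b$ from $\omega^0$ by setting

$$\omega^b(b+Kk+\sigma)=2\sigma-\mathbf 1,\qquad k\in\{0,\dots,M/K-1\}^n,\quad\sigma\in\{0,1\}^n,$$

where $\mathbf 1=(1,\dots,1)^T$. Call these points *relabelled*. They are distinct and lie in $\Gamma_M$.

On each cell $b+Kk+[0,1]^n$, the $i$th component of $g_{\omega^b}$ depends only on $\xi_i$ and runs from $-1$ to $1$. Hence $g_{\omega^b}$ takes the value $v$ in every block $Kk+[1,K]^n$.

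For these $b$, and also for $b=0$, define

$$F^b(x)=\alpha\big(v-g_{\omega^b}(\xi)\big),\qquad \xi=x/h-K\mathbf 1.$$

The cube $X$ corresponds to $\xi\in[-K,M+1+K]^n$.

*Membership in the class.* Let $b\ne0$. By (21), $F^b$ satisfies (4).

The $i$th component of $g_{\omega^b}$ equals $1$ for $\xi_i\le0$ and $-1$ for $\xi_i\ge M+1$. Therefore all zeros of $F^b$ lie in $X$, and they solve the MCP. For the same reason, $F^b_i(x)>0$ implies $x_i>Kh$, and $F_i^b(x)<0$ implies $1-x_i>Kh$. By (1),

$$r(x)\ge\min\{\|F^b(x)\|,Kh\}\qquad(x\in X).\tag{25}$$

Every $\xi\in[-K,M+1+K]^n$ is within $K+1$ of a point of $\Gamma_M$. That point is within $K-1$ of a point where $g_{\omega^b}=v$. So the distance from $\xi$ to $g_{\omega^b}^{-1}(v)$ is at most $2K$. By (20), it is then also at most $2KC_1\|g_{\omega^b}(\xi)-v\|$. Using (23), (25) and $\kappa\ge2$, we obtain

$$\operatorname{dist}(x,S)\le\min\Big\{\frac{2C_1Kh}{\alpha}\|F^b(x)\|,\;2Kh\Big\}\le\kappa r(x).$$

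Hence $F^b\in\mathcal F(p,L,\kappa)$.

*Reduction.* Run the algorithm on $F^0$, and then query $f$ at those nodes of its output that lie in $\Gamma_M$. This uses at most $2^n(T+1)$ values of $f$.

For the analysis, choose $b$ uniformly from $\{1,\dots,K-1\}^n$, independently of the random choices of the algorithm. A fixed point of $\mathbb Z^n$ is relabelled with probability at most $(2/(K-1))^n\le(4/K)^n$. The evaluation points and the output on $F^0$ do not depend on $b$. So the probability that one of them has a relabelled node is at most

$$\pi=(T+1)(8/K)^n.$$

If $\pi>1/6$, then $T+1>8^{-n}M^{n-1}/6$, and (i) follows.

Suppose that $\pi\le1/6$. With probability at least $2/3-1/6=1/2$, the algorithm succeeds on $F^b$ and none of these points has a relabelled node. On this event its executions on $F^0$ and $F^b$ coincide. By (23), (24) and (25), some node of the output is then a zero of $f$.

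We have found a zero of an arbitrary $f$ with probability at least $1/2$. Proposition 1 gives $2^n(T+1)\ge c_0M^{n-1}$, which proves (i).

*Part (ii).* In view of (i), it suffices to prove the doubly logarithmic bound.

Fix $\chi\in C^\infty(\mathbb R)$ with support in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\rho_k=\rho_0^{4^k}$, where $\rho_0$ is a small absolute constant. Let $\theta_0,\dots,\theta_T$ be independent and uniform on $[-1,1]$. Put $s_0=1/2$, $s_{k+1}=s_k+\theta_k\rho_k^3$, and

$$\varphi(t)=t-\frac12-\sum_{k=0}^T\theta_k\rho_k^3\,\chi\Big(\frac{t-s_k}{\rho_k}\Big),\qquad F(x)=\Big(\frac2\kappa\varphi(x_1),0,\dots,0\Big)^T.\tag{26}$$

For small $\rho_0$, we have $|s_i-s_k|\le2\rho_k^3\le\rho_k/2$ whenever $i\ge k$. Hence $\varphi(s_{T+1})=0$. We also have $\varphi'\ge1/2$ and $|\varphi''|\le1/2$. Since $\kappa L\ge1$, condition (4) holds. By (1), $S=\{x\in X:x_1=s_{T+1}\}$ and

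$$r(x)\ge|x_1-s_{T+1}|/\kappa.\tag{27}$$

Thus $F\in\mathcal F(p,L,\kappa)$.

Number the evaluation points $0,\dots,T-1$, adding unused evaluations if necessary, and give the output the number $T$. Consider the execution in which evaluation $k$ is answered with only the terms $0,\dots,k$ of the sum in (26). Let $\tau_k$ be the first coordinate of point $k$ in this execution.

Both $\tau_k$ and $s_k$ are determined by $\theta_0,\dots,\theta_{k-1}$ and the random choices of the algorithm. Therefore

$$\Pr\big(|\tau_k-s_{k+1}|\le2\rho_{k+1}\big)\le2\rho_{k+1}/\rho_k^3=2\rho_k.$$

For small $\rho_0$, with probability greater than $1/2$ none of these events occurs for $k=0,\dots,T$.

All terms of index greater than $k$ are supported within $2\rho_{k+1}$ of $s_{k+1}$. So when none of the events occurs, every answer agrees with $F$. By (27), the output then has residual greater than $\rho_{T+1}/\kappa$.

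Success with probability $2/3$ therefore requires $\rho_{T+1}\le\kappa\varepsilon\le\sqrt\varepsilon$, that is,

$$4^{T+1}\log_2(1/\rho_0)\ge\tfrac12\log_2(1/\varepsilon).$$

Together with $T+1\ge1$, this gives $T+1\ge c\log_2\log_2(4/\varepsilon)$. $\square$

## 5. Conclusions

For an MCP on a bounded box with a Hölder continuous Jacobian, the superlinear rate asserted in [1] can be obtained under a local error bound without a good initial point and without the two-point estimate (3). When the error bound holds on the whole box, Theorems 2 and 3 determine the cost. On a cube in fixed dimension $n\ge2$, with a Lipschitz Jacobian, $\kappa\ge2$, $\kappa LD\ge1$ and sufficiently small $\varepsilon$, the optimal number of evaluations is

$$\Theta\Big((\kappa LD)^{\frac{n(n-1)}{2n-1}}+\log\log\frac D\varepsilon\Big).$$

These results concern the safeguarded Algorithm 2 and not the unmodified iteration of [1]. Its search phase grows exponentially with $n$. Theorem 3 shows that the exponent cannot be reduced on this class, so a cheaper global method has to use further structure, such as monotonicity. We have not determined the best dependence of the constants on $n$, and we report no numerical experiments.
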